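# Error Bounded Solutions over Exponentially Long Horizons in POMDPs with Few States and Limited Sensing: Relative Pruning and Faint Signal Emulation

Claude

*Autonomous unpublished manuscript*

## Abstract

POMDP planners that prune value vectors lose some quality at every stage. Their running time guarantees therefore grow polynomially with the horizon $H=1/(1-\gamma)$, even when the number of states is fixed and nothing is observed. We show that the horizon can be replaced by the amount of sensing. Call the expected total Shannon capacity of a policy's sensor readings its *load*. For every fixed number of states, we compute a policy whose normalized value is at most $\epsilon$ below that of any policy of load at most $B$. The time is polynomial in $B$, $1/\epsilon$, $\log H$ and the model size, with no assumption on the transitions. In particular, unobservable MDPs with a fixed number of states and a discount factor written in binary have an additive fully polynomial approximation scheme. The proof uses two techniques. The first prunes plans so that errors accumulate only polylogarithmically in $H$. The second shows that many faint observations can be exchanged for a few rare ones, with an error independent of $H$.

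## 1 Introduction

Varakantham *et al.* [2007] asked for POMDP algorithms that meet a pre-specified error bound efficiently. Their Expected Value Approximation (EVA) discards value vectors up to a tolerance $\eta$ and loses at most $2\eta|\Omega|H$, where $\Omega$ is the observation set. The tolerance must thus shrink as the horizon grows. Belief grids have the same problem, and the standard guarantee for $n$ states is time $(H/\epsilon)^{O(n)}$. This is exponential in the number of bits of $\gamma$, whereas linear programming solves a fully observable MDP in time polynomial in $\log H$.

Three things obstruct a similar result for POMDPs. (a) The hidden state may change quickly in some respects and slowly in others, so rounding errors are not forgotten. (b) Observations that are individually negligible can add up to decisive evidence. (c) Some dependence on the horizon must remain, since the undiscounted value cannot be approximated even without observations [Madani *et al.*, 2003].

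We prove that, for a fixed number of states, planning costs polynomially in the sensing it relies on and only polylogarithmically in elapsed time. Given $B$ and $\epsilon$, our algorithm competes with all history-dependent policies of load at most $B$, in time polynomial in $B$, $1/\epsilon$ and the input length (Theorem 1). Every policy has load at most $H\ln n$, so the usual polynomial dependence on $H$ is one extreme of this result. At the other extreme, when every policy has load polylogarithmic in $H$, the output is $\epsilon$-optimal and the improvement is exponential. To our knowledge this is new even without observations.

Our first technique, Relative Pruning (RP), addresses (a). It builds plans by repeated doubling and merges plans whose transition matrices agree in relative terms. Its analysis adapts the coin theorem for branching programs [Brody and Verbin, 2010; Steinberger, 2013].

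Our second technique, Faint Signal Emulation (FSE), addresses (b). It proves that faint observations matter only through their covariance, however the controlled hidden state moves. They can therefore be replaced by rare observations, which RP handles.

## 2 Background: POMDPs

A POMDP is a tuple $\langle S,A,P,\Omega,O,R\rangle$ with an initial belief and a discount factor $\gamma<1$. Action $a$ moves the state by the matrix $P_a$, and the new state $s'$ emits $\omega$ with probability $O(s',a,\omega)$. All data, including $\gamma$, are rationals in binary. Let $n=|S|$ and $m=n+2$.

**Stopping form**: With rewards in $[0,1]$, the normalized value is $V^\pi=(1-\gamma)E\sum_t\gamma^tR_t$. Add two absorbing states, *win* and *lose*. At each step let the run stop with probability $1-\gamma$, moving to *win* with probability $R(s,a)$ and to *lose* otherwise. Then $V^\pi$ is the probability of winning. We allow any transitions on these $m$ states that stop the run with probability at least $1-\gamma$ per step. This also covers discounted goal probabilities. Observations after the stop do not affect the value.

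**Load**: For $Y\subseteq S$, let $\mathrm{Cap}(a,Y)$ be the Shannon capacity, in nats, of the channel $s'\mapsto O(s',a,\cdot)$ with inputs in $Y$ (zero if $Y$ is empty). Let $Y_t$ be the set of states of $S$ that are possible after action $a_t$, given the earlier history. The *load* of a policy is
$$E\sum_{t:\,s_{t-1}\in S}\mathrm{Cap}(a_t,Y_t).$$
Sensing is thus charged only on reachable states, in the spirit of the dynamic belief bounds of Varakantham *et al.* [2007].

## 3 Relative Pruning (RP)

Without observations, a plan is a word over a set $\mathcal W$ of stochastic $m\times m$ matrices, and its effect is their product. Fix a length $T=2^J\ge2$ and a tolerance $\rho\in(0,1)$. The *signature* of a matrix $X$ is the array $\lfloor\log_{1+\rho}(X(s,s')+1/T)\rfloor$.

**Algorithm 1** RELATIVE-PRUNE($\mathcal W,T,\rho$)

1. Let $\mathcal N_0$ contain one letter of $\mathcal W$ for each signature that occurs.
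2. For $j=1,\dots,J$, form all concatenations of two words of $\mathcal N_{j-1}$. Let $\mathcal N_j$ keep one for each signature, stored as two pointers.
3. Return $\mathcal N_J$.

One level may replace $T$ factors of a product, so a stagewise analysis gives error $\rho T$. The true error is governed by a smaller quantity. Take a Markov chain with time-dependent transitions $P_t$ and a final payoff $\alpha_T$ with values in $[0,1]$. Put $\alpha_{t-1}=P_t\alpha_t$. The *variation* of the chain is $\sum_tE|\alpha_t(s_t)-\alpha_{t-1}(s_{t-1})|$.

The next proposition is a Markov chain form of the coin theorem. Its proof follows the collision and restriction method of Brody and Verbin [2010] and Steinberger [2013].

**Proposition 1** *Let $v_m$ be the supremum of the variation over chains with at most $T\ge 2$ steps and at most $m$ states at each time. Then $v_m\le(C\ln T)^{m-1}$ for an absolute constant $C$.*

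**Proof.** Clearly $v_1=0$. For $m\ge2$ we may assume a fixed initial state, exactly $T$ steps, and exactly $m$ states at each time. Order the states at time $t$ by $\alpha_t$. Take independent uniform $u_t\in[0,1]$, and let $f_t(s)$ be the $u_t$-quantile of row $s$ of $P_t$. These random maps generate the chain.

Let $F$ be the final payoff, and put
$$g_t=E[F\mid f_t]-EF=\sum_s\Pr(s_{t-1}=s)\,\big(\alpha_t(f_t(s))-\alpha_{t-1}(s)\big).$$
Every summand has mean zero and is nondecreasing in $u_t$. Writing primes for an independent copy, the $t$-th term of the variation is therefore at most
$$\sum_s\Pr(s_{t-1}=s)\,E|\alpha_t(f_t(s))-\alpha_t(f'_t(s))|=E|g_t-g_t'|\le2E|g_t|.$$

At most one value of $f_t$ is a bijection, because the rank of each $f_t(s)$ is nondecreasing in $u_t$ and all bijections have the same sum of ranks. Say that step $t$ *merges* if $f_t$ is not a bijection. Since $g_t$ has mean zero and is constant when $t$ does not merge,
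$$E|g_t|\le2E\big[|g_t|\,\mathbf 1(t\text{ merges})\big].$$

Let $\ell=3\ln T$. Cut the steps into consecutive blocks, each with an expected number of merges in $[\ell,\ell+1)$, except that the last may have fewer. For a block $\beta$, let $N_\beta$ count its merges and let $G_\beta=E[F\mid(f_t)_{t\in\beta}]-EF$. Then $g_t=E[G_\beta\mid f_t]$ for $t\in\beta$. Chernoff's bound gives $\Pr(N_\beta>6(\ell+1))\le2^{-6\ell}$. Hence the variation is at most
$$4\sum_\beta E\big[|G_\beta|N_\beta\big]\le24(\ell+1)\sum_\beta E|G_\beta|+1.$$

Fix a parity, and call a block *free* if it has that parity and is not one of the last two. Condition on the maps $\mathcal R$ of all other blocks. With probability at least $1-T^{-2}$, every block that directly follows a free block contains a merge, so its composite map has at most $m-1$ values. Sampling the run at the ends of these blocks then gives a chain with at most $m-1$ states at each time.

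For free $\beta$, the quantity $E[F\mid\mathcal R,(f_t)_{t\in\beta}]-E[F\mid\mathcal R]$ is a conditional expectation of the corresponding value increment of that chain. Its average over $\mathcal R$ is $G_\beta$. By Jensen's inequality, the free blocks contribute at most $v_{m-1}+1/T$ to $\sum_\beta E|G_\beta|$. Adding both parities and the last two blocks gives $\sum_\beta E|G_\beta|\le2v_{m-1}+3$. Thus $v_m+1\le C\ln T\,(v_{m-1}+1)$. ■

**Proposition 2** *Fix $m$ and let $\eta\in(0,1/2]$. For a suitable $\rho$, every word of length $T$ has a product within $\eta$, entrywise, of the product of a word in $\mathcal N_J$. The list $\mathcal N_J$, with its products to accuracy $\eta$, is computed in time polynomial in the size of $\mathcal W$ and in $(\log_2T/\eta)^{m^3}$.*

**Proof.** Suppose $X_t$ and $X_t'$ have equal signatures for each of at most $T$ indices $t$. Let $X_t^\theta=(1-\theta)X_t+\theta X'_t$ for $\theta\in[0,1]$. Then $|X'_t-X_t|\le\rho(X_t^\theta+1/T)$ entrywise. An entry of $\prod_tX_t^\theta$ is the expected payoff of a chain, and its derivative in $\theta$ is
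$$\sum_{t,s,s'}\Pr(s_{t-1}=s)\,(X'_t-X_t)(s,s')\,\big(\alpha_t(s')-\alpha_{t-1}(s)\big).$$
Here we used that the rows of $X'_t-X_t$ sum to zero. The derivative is at most $\rho(v_m+m)$ in absolute value.

Given a word, replace all its letters by their representatives in $\mathcal N_0$. Then replace consecutive pairs by their representatives in $\mathcal N_1$, and so on. Each of the $J+1$ rounds changes an entry of the product by at most $\rho(v_m+m)$. By Proposition 1, some $\rho\ge\eta/(C'\ln T)^m$ makes the total at most $\eta/2$. There are $O(\ln T/\rho)^{m^2}$ signatures.

Finally, round each computed matrix to a stochastic matrix with $O(\log(mT/\eta))$-bit entries before taking its signature. Errors in products of stochastic matrices add, and a word involves fewer than $2T$ roundings. Their total effect can therefore be kept below $\eta/2$. ■

We now allow observations, provided that they are usually predictable. Give each action $a$ a *default* observation $\omega_a$. A *surprise* is any other observation received while the state is in $S$.

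**Proposition 3** *Fix $n$. In time polynomial in the input length, $K\ge1$ and $1/\epsilon$, one can compute a number $v$ and a policy of value at least $v$, such that $v\ge V^\pi-\epsilon$ for every $\pi$ with at most $K$ expected surprises. The policy runs in polynomial time per step.*

**Proof.** Let $\mathcal U_k\subseteq[0,1]^S$ be the set of value vectors of deterministic policies when the $k$-th surprise counts as a loss. Put $\mathcal U_0=\Gamma_0=\{0\}$. We build sets $\Gamma_k$ of vectors on the grid of spacing $\eta$ with two properties. Each is a lower bound on the value vector of a stored policy, and each member of $\mathcal U_k$ exceeds some member of $\Gamma_k$ by at most $6k\eta$ in every coordinate.

A policy in $\mathcal U_k$ consists of an action sequence along the default branch and a continuation in $\mathcal U_{k-1}$ for each possible first surprise. Replacing the continuations by members of $\Gamma_{k-1}$ loses at most $6(k-1)\eta$. There are then three steps.

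1. Let $p_a(s)$ be the probability that action $a$ produces a surprise from $s$. Continuations $(\alpha_\omega)$ define an *exit vector*
$$e(s)=\sum_{\omega\ne\omega_a}\sum_{s'\in S}P_a(s,s')O(s',a,\omega)\alpha_\omega(s')\in[0,p_a(s)].$$
Form this cross-sum one observation at a time, as in incremental pruning [Cassandra *et al.*, 1997]. Keep one vector in each box with sides $\eta p_a(s)/|\Omega|$. This leaves polynomially many vectors, which approximate every exit vector within $\eta p_a$. A first surprise occurs at most once, so the loss is at most $\eta$.

2. A pair $(a,e)$ defines a stochastic $m\times m$ matrix. It has entries $P_a(s,s')O(s',a,\omega_a)$ within $S$, sends $P_a(s,\mathit{win})+e(s)$ to *win*, and sends the rest to *lose*. The value vector is the *win* column of a product of these matrices. Truncating at a power of two $T=O(H\ln(1/\eta))$ with $\gamma^T\le\eta$ loses at most $\eta$.

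3. Apply Proposition 2 to these matrices. Subtract $\eta$ from each computed *win* column, round down to the grid and clip at zero. The resulting lower bounds form $\Gamma_k$. This step loses at most $4\eta$.

Take $k=\lceil2K/\epsilon\rceil$ and $\eta=\epsilon/(12k)$, and return the member of $\Gamma_k$ that is best at the initial belief. By Markov's inequality, $\pi$ meets $k$ surprises with probability at most $\epsilon/2$. A randomized policy is a mixture of deterministic ones, so $v\ge V^\pi-\epsilon$. Execution follows the pointers of a stored word and switches words after a surprise. ■

## 4 Faint Signal Emulation (FSE)

A small load does not imply few surprises: a coin with a tiny state-dependent bias is unpredictable but has almost no capacity. We construct a second POMDP in which such observations become rare, and show how to run a policy for either model in the other.

In this section $\|\cdot\|$ is the maximum norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $C$ denotes constants that depend only on $m$.

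**The score model**: Replace each action $a$ by actions $(a,Y)$ for nonempty $Y\subseteq S$. Under $(a,Y)$, moves into $S\setminus Y$ are redirected to *lose*. States outside $Y$ emit observations from $q$, the average of the rows $O(s,a,\cdot)$ over $s\in Y$. Add an uninformative action *quit* that sends $S$ to *lose*. A policy for this model can be run in the original one with no loss of value.

The *score* of an observation $\omega$ is the vector $z$ with $z(s)=O(s,a,\omega)/q(\omega)-1$ on $Y$ and $z(s)=0$ elsewhere. It has mean zero under the *reference law* $q$. When the new state is $s$, its law is the reference law reweighted by $1+z(s)\in[0,n]$. The score is a sufficient statistic, so we treat it as the observation. Call this model $\mathcal M$, and from now on write $a\in\mathcal A$ for its actions.

The *cost* of an action is $c(a)=E_q\|z\|^2$. For $0\le 1+y\le n$ we have $(1+y)\ln(1+y)-y\ge y^2/(2n)$. The mutual information at the uniform input on $Y$ is therefore at least $c(a)/(2n^2)$. Choosing $Y=Y_t$, we conclude that a policy of load $B$ becomes a policy for $\mathcal M$ with the same value and with expected cost at most $2n^2B$ before the stop.

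**The amplified model**: Fix $\delta\in(0,1/2]$ and set
$$\kappa_k=\delta^{3k-2},\qquad \Theta=|\mathcal A|(2/\delta)^{m^2},\qquad \mu=\kappa_{m+1}(\delta/\Theta)^4,\qquad x=\mu^5 .$$
An action is *weak* if $0<c(a)\le x^2/2$. An observation after a weak action is *faint* if $\|z\|\le x$, which has reference probability at least $1/2$. Write a faint score as $\bar z_a+\zeta$, where $\bar z_a$ is its reference mean conditional on being faint. The law $\nu_a$ of the *residual* $\zeta$ satisfies
$$E\zeta=0,\qquad\|\zeta\|\le2x,\qquad E\|\zeta\|^2\le8c(a).\tag{1}$$

Define a second law $\hat\nu_a$ as follows. Draw $\zeta\sim\nu_a$. With probability $\|\zeta\|^2/(4x^2)$ output $\pm2x\zeta/\|\zeta\|$ with a uniform sign, and otherwise output $0$. This law also satisfies (1), and it has the same covariance as $\nu_a$.

The model $\hat{\mathcal M}$ is $\mathcal M$ with $\nu_a$ replaced by $\hat\nu_a$, and with faint observations still labelled as faint. It is a POMDP, because its scores have mean zero and entries at least $-1$. In both models $Ez(s)^2\le c(a)$ under the reference law, and we use the same costs for both.

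In $\hat{\mathcal M}$, let the default of a weak action be the faint observation with residual $0$. From any state, a non-faint observation has probability at most $mc(a)/x^2$, and a nonzero residual has probability at most $4c(a)/x^2$. Actions of cost zero have only one observation, and all remaining actions have $2c(a)/x^2>1$. So for every action,
$$\Pr(\text{surprise})\le(m+4)\,c(a)/x^2.\tag{2}$$

**Converting batches**: Suppose a policy is designed for one of the two models, called *virtual*, and must act in the other, called *real*. The emulator will collect real residuals and turn them into virtual ones. A *batch* for a weak action $a$ is a list of $N_a=\lfloor\mu/c(a)\rfloor$ residuals. Note that $\mu/2\le N_ac(a)\le\mu$.

**Proposition 4** *There is a randomized map from real batches to virtual batches with the following property. If the input entries are independent draws from the real residual law, then the output entries are independent draws from the virtual residual law, and the two sums differ by at most $C\mu^2$ in expected norm. For fixed $m$, the map uses $N_a\,\mathrm{poly}(|\Omega|,1/\mu)$ operations.*

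**Proof.** Let $g$ be 1-Lipschitz on $\mathbb R^m$. Gaussian smoothing at scale $r=\mu^2$ changes $g$ by at most $Cr$ and bounds its third derivatives by $C/r^2$. Exchange the summands one at a time, as in Lindeberg's method. The first two moments agree, so by (1) the expectations of $g$ at the two sums differ by at most $Cr+Cx\mu/r^2\le C\mu^2$. This bounds the Wasserstein distance $W_1$ between the laws of the sums.

For a law on $\mathbb R^m$, $m\ge3$, with second moment at most $C$, the empirical law of $I$ samples has expected $W_1$ error at most $CI^{-1/m}$ [Fournier and Guillin, 2015]. Take $I=\lceil\mu^{-2m}\rceil$. Insert the input at a uniform position among $I-1$ simulated real batches, and simulate $I$ virtual batches. Find a minimum-cost matching between the two lists of sums, and output the partner of the input.

The position of the input is independent of both lists. Hence so is the position of its partner, which therefore has the required law. The expected distance is the expected $W_1$ distance between the two empirical laws, which is at most $C\mu^2$. ■

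**Windows**: A converted observation is used later than it was received, when the hidden state may have changed. We therefore cut time into nested intervals within which this delay is harmless.

First cut the run greedily into *frames* of total cost at most $\kappa_1$. A step of larger cost forms its own frame. Within a frame, the chosen actions define a Markov chain $s_0,s_1,\dots$ if we ignore observations and take $s_0$ uniform on the $m$ states. For $u\le t$, consider the operator
$$A_{u,t}:g\mapsto E[g(s_t)\mid s_u]$$
between the $L^2$ spaces of $s_t$ and $s_u$. Let $\mathrm{vol}_k(u,t)$ be the product of its $k$ largest singular values, padded with zeros. This is the norm of its $k$-th exterior power, so
$$\mathrm{vol}_k(u,v)\le\mathrm{vol}_k(u,t)\,\mathrm{vol}_k(t,v)\le1\qquad(u\le t\le v).$$
Also $\mathrm{vol}_1=1$ and $\mathrm{vol}_{m+1}=0$.

A *$k$-window* is an interval $[u,v]$ whose steps $u+1,\dots,v$ cost at most $\kappa_k$ and which has $\mathrm{vol}_k(u,v)\ge1-\delta$. A frame of cost at most $\kappa_1$ is a 1-window. Each $k$-window is divided as follows.

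1. Cut it greedily into *slots* of cost at most $\delta\kappa_k$. A step that would exceed this limit is declared *loose*, and the next slot starts after it.
2. In a slot starting at time $p$, find the first time $p'\ge p$ with $\mathrm{vol}_{k+1}(p,p')\le\delta$. The interval $[p,p']$ is the *head* of the slot, and the later steps of the slot are *owned* by the window. If there is no such time, the whole slot is its head.
3. Cut each head greedily into $(k+1)$-windows. A step that would violate either condition is again loose.

For $k=m$ all heads are empty, so the recursion ends. Every step is loose or owned by exactly one window, and its status is known once its action is chosen.

A window has at most $2/\delta$ slots. In step 3, cost causes at most $\kappa_k/\kappa_{k+1}=\delta^{-3}$ cuts in total. By submultiplicativity, volume causes at most $1+\ln(1/\delta)/\delta$ cuts per head. A window thus has $O(\delta^{-3})$ children. Consequently a frame contains
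$$\text{at most }C\kappa_1/\kappa_k\ \ k\text{-windows, and at most }C\kappa_1/\kappa_{m+1}\text{ loose steps.}\tag{3}$$

For a step $t$ owned by $[u,v]$, let $X_t=P_{a_{u+1}}\cdots P_{a_t}$, and let $\bar X_t$ round its entries down to multiples of $\delta$. The *type* of the step is $(a_t,\bar X_t)$. There are at most $\Theta$ types.

**Algorithm 2** EMULATE($\pi$), one step

1. Play the action that $\pi$ chooses on the virtual history.
2. If the observation is not faint, pass it to $\pi$ unchanged.
3. If it is faint and the step is loose, give $\pi$ a fresh virtual residual.
4. Otherwise append the real residual to the current real batch of this window and type. Give $\pi$ the next entry of the corresponding virtual batch.
5. The first virtual batch of each window and type consists of fresh draws. When real batch $j$ is complete, convert it into virtual batch $j+1$. Discard a window's batches when the window ends.

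For the analysis, fix the random seed of $\pi$ and cut the run at an arbitrary finite time. Fix the history before a frame of cost at most $\kappa_1$. Let $Q$ be the law of that frame when $s_0$ is uniform and the real observations follow their reference laws, regardless of the state. Let $\mathcal E$ denote all of the emulator's data in the frame. Under $Q$ and given $\mathcal E$, the hidden path is exactly the chain used to define the volumes.

Write $\zeta_t$ for the virtual residual at a faint step and $\xi_t$ for the real one.

**Proposition 5** *Under $Q$, the discrepancy $\Delta=\sum_{t\ \mathrm{faint}}(\zeta_t-\xi_t)(s_t)$ satisfies*
$$\big\|E[\Delta\mid\mathcal E,s_0,s_{\rm end}]\big\|_2\le C\delta^{1/12}\sqrt{\kappa_1}.$$

**Proof.** Under $Q$ we may draw all batches in advance, with the pairs (real batch $j$, virtual batch $j+1$) independent of each other and of the first virtual batches. Actions depend only on the virtual history. So each $\zeta_t$ is a fresh draw given that history and $s_0,\dots,s_t$. For an owned step, this remains true given everything that happened before its window began. Each $\xi_t$ is a fresh draw given the whole past and $s_t$.

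Thus both sequences are martingale differences, each in its own filtration. We use the Burkholder–Rosenthal inequality [Burkholder, 1973] in the following form. If a martingale starts at zero, has increments at most $Cx$, and has conditional variances summing to at most $C\kappa$ with $\kappa\ge x^2$, then
$$E\max_t|M_t|^4\le C\kappa^2.\tag{4}$$

Consider the $i$-th $k$-window $W=[u,v]$, taken to be empty if it does not exist, and put $\kappa=\kappa_k$. Let $\Delta_W$ be the part of $\Delta$ from steps owned by $W$, and let $D_W=E[\Delta_W\mid\mathcal E,s_u,s_v]$. Decompose
$$\zeta_t(s_t)=\big((X_t-\bar X_t)\zeta_t\big)(s_u)+(\bar X_t\zeta_t)(s_u)+f_t,\qquad f_t=\zeta_t(s_t)-(X_t\zeta_t)(s_u),$$
and likewise for $\xi_t$. We bound the contributions of the three terms to $E|D_W|$.

1. *Rounding.* The first terms sum to a martingale of variance at most $C\delta^2\kappa$. They contribute at most $C\delta\sqrt\kappa$.

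2. *Batches.* For one type, $\bar X_t$ is a fixed matrix of norm at most 1, so it suffices to bound $\|\sum\zeta_t-\sum\xi_t\|$. At most $2\kappa/\mu$ real batches are completed. Pairing each with its conversion costs at most $C\kappa\mu$ in expectation, by Proposition 4. What remains is the first virtual batch, the unused part of the last virtual batch, and the incomplete real batch. Apply (4) to each of the $O(\kappa/\mu)$ possible batches and sum the fourth moments. The largest partial sum then has expectation at most $C(\kappa\mu)^{1/4}$. Over all types, the contribution is at most $C\Theta(\kappa\mu)^{1/4}\le C\delta\sqrt\kappa$.

3. *Remainder.* We treat the virtual terms; the real terms are identical. Let $[p,p']$ be the head of the last slot that has owned steps. Split $\sum f_t=F+F'$, where $F'$ comes from that slot and $F$ from steps up to time $p$. Applying (4) to each of the at most $2/\delta$ slots gives $\|F'\|_4\le C\delta^{1/4}\sqrt\kappa$. Applying it to the window gives $\|F\|_2\le C\sqrt\kappa$.

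It remains to show that $F$ nearly vanishes on conditioning. Work given $\mathcal E$, so that $E[F\mid s_u]=0$. For each state $y$ possible at time $p'$, put
$$d_y=\Pr(s_{p'}=y\mid s_p)-\Pr(s_{p'}=y\mid s_u).$$
The Markov property gives $E[F\,\mathbf 1(s_u=s,\,s_{p'}=y)]=E[F\,\mathbf 1(s_u=s)\,d_y]$. Using it again, and then Cauchy–Schwarz,
$$E\big|E[F\mid s_u,s_v]\big|\le E\big|E[F\mid s_u,s_{p'}]\big|\le E\Big[|F|\sum_y|d_y|\Big]\le(EF^2)^{1/2}\Big(\sum_y\frac{Ed_y^2}{\Pr(s_{p'}=y)}\Big)^{1/2}.$$
The last sum equals $\|A_{p,p'}\|_{HS}^2-\|A_{u,p'}\|_{HS}^2$, where $\|\cdot\|^2_{HS}$ is the sum of squared singular values.

Both intervals lie in $W$, so both have $\mathrm{vol}_k\ge1-\delta$. Hence $\|A_{u,p'}\|^2_{HS}\ge k(1-\delta)^2$. Since $\mathrm{vol}_{k+1}(p,p')\le\delta$, every singular value of $A_{p,p'}$ after the $k$-th is at most $2\delta$. Hence $\|A_{p,p'}\|_{HS}^2\le k+4m\delta^2$. The difference is at most $4m\delta$. Averaging over $\mathcal E$, the term $F$ contributes at most $C\sqrt{\delta\kappa}$.

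Altogether $E|D_W|\le C\delta^{1/4}\sqrt\kappa$. By (4), $ED_W^4\le C\kappa^2$. Hölder's inequality now gives
$$ED_W^2\le(E|D_W|)^{2/3}(ED_W^4)^{1/3}\le C\delta^{1/6}\kappa_k.$$

For fixed $k$, the windows have disjoint sets of steps. By the Markov property, $D_W$ is unchanged if we also condition on the hidden path outside $W$. It is determined when $W$ ends. It has mean zero given everything before $W$, because $\Delta_W$ does. So the variables $D_W$ of one level are orthogonal, and by (3) their sum has $L^2$ norm at most $C\delta^{1/12}\sqrt{\kappa_1}$. Conditioning down to $(\mathcal E,s_0,s_{\rm end})$ cannot increase this norm.

Sum over the $m$ levels. By (3), the loose steps add at most $Cx\kappa_1/\kappa_{m+1}\le C\kappa_1=C\sqrt{\delta\kappa_1}$. ■

**Proposition 6** *Let $B\ge1$, and suppose $\pi$ has total cost at most $B$ on every run. The value of EMULATE($\pi$) in the real model differs from the value of $\pi$ in the virtual model by at most $C\delta^{1/24}\sqrt B$. The bound does not depend on $\gamma$.*

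**Proof.** A frame of cost above $\kappa_1$ is a single action that is not weak, and it has the same law in both models.

In any other frame, let $z_t$ and $z_t'$ be the virtual and real scores. Define $L=\prod_t(1+z_t(s_t))$, and define $L'$ likewise. Let $\mathcal G$ consist of $s_0$, $s_{\rm end}$ and the virtual observations. Relative to $Q$, the law of $\mathcal G$ has density $\lambda=E[L\mid\mathcal G]$ in the virtual model and density $\lambda'=E[L'\mid\mathcal G]$ under emulation.

The partial products $L_t$ form a martingale, and $L_t^2\exp(-\sum_{j\le t}c(a_j))$ is a supermartingale. So $E(L-1)^2\le e^{\kappa_1}-1\le2\kappa_1$. Moreover
$$L-1-\sum_tz_t(s_t)=\sum_t(L_{t-1}-1)z_t(s_t).$$
By Doob's inequality, this has second moment at most $\kappa_1E\max_t(L_t-1)^2\le8\kappa_1^2$. The same holds for $L'$. The two linear terms differ by $\Delta$, so Proposition 5 gives
$$\|\lambda-\lambda'\|_2\le C\delta^{1/12}\sqrt{\kappa_1}.$$

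We have $(\sqrt\lambda-\sqrt{\lambda'})^2\le2(\lambda-\lambda')^2$ when $\lambda\ge1/2$, and $(\sqrt\lambda-\sqrt{\lambda'})^2\le|\lambda-\lambda'|$ always. Also $Q(\lambda<1/2)\le8\kappa_1$ by Chebyshev's inequality. Therefore
$$E(\sqrt\lambda-\sqrt{\lambda'})^2\le2\|\lambda-\lambda'\|_2^2+\sqrt{8\kappa_1}\,\|\lambda-\lambda'\|_2\le C\delta^{1/12}\kappa_1.$$
Conditioning on a particular $s_0$ multiplies this by at most $m$. Thus, from every virtual history and hidden state, the two laws of the next frame have Hellinger affinity at least $1-h$, where $h=C\delta^{1/12}\kappa_1$.

The emulator carries only the virtual history between frames, so these lower bounds multiply. Two consecutive frames cost more than $\kappa_1$, so there are at most $N=2B/\kappa_1+1$ frames. The laws of the final state are therefore within total variation $\sqrt{2Nh}\le C\delta^{1/24}\sqrt B$. Let the cutting time tend to infinity. ■

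## 5 Combining RP and FSE

### 5.1 Meeting a Pre-specified Bound

**Theorem 1** *Fix the number of states $n$. Given a POMDP in stopping form with $\gamma$ in binary, $B\ge1$ and $\epsilon\in(0,1)$, a deterministic algorithm computes a number $v$ and a description of a randomized policy $\hat\pi$ such that*
$$V^{\hat\pi}\ \ge\ v\ \ge\ \sup\{V^\pi:\pi\text{ has load at most }B\}-\epsilon .$$
*Its running time is polynomial in the input length, $B$ and $1/\epsilon$. Executing $\hat\pi$ takes an amortized polynomial number of exact arithmetic operations, comparisons and random draws per step.*

**Proof.** We obtain error $6\epsilon$ and then rescale. Put $B_1=2n^2B/\epsilon$ and $B_2=B_1/\epsilon^2$. Choose a rational $\delta$ of order $(\epsilon^2/B_2)^{12}$ such that Proposition 6 gives error at most $\epsilon$ at cost $B_2$. Then $1/x$ is polynomial in $|A|$, $B$ and $1/\epsilon$.

The planned policy must itself have bounded cost, so we charge for cost during planning. Let $\hat{\mathcal M}^-$ be $\hat{\mathcal M}$ modified so that each action first sends $S$ to *lose* with probability $\epsilon c(a)/B_1$. The algorithm has two steps.

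1. Apply Proposition 3 to $\hat{\mathcal M}^-$ with $K=(m+4)B_1/x^2$. This gives a policy $\pi_1$ and a lower bound $v_1$ on its value.
2. Let $\pi_2$ follow $\pi_1$, but quit before its total cost would exceed $B_2$. Return $\hat\pi=$ EMULATE($\pi_2$) and $v=v_1-2\epsilon$.

In $\hat{\mathcal M}^-$, a run survives a total cost above $B_2$ with probability at most $e^{-1/\epsilon}\le\epsilon$. So $\pi_2$ has value at least $v_1-\epsilon$ there, and hence also in $\hat{\mathcal M}$. By Proposition 6, $\hat\pi$ has value at least $v$ in $\mathcal M$, and hence in the original POMDP.

Now let $\pi$ have load at most $B$. Transfer it to $\mathcal M$, and make it quit before its cost would exceed $B_1$. By Markov's inequality this loses at most $\epsilon$. Emulating it in $\hat{\mathcal M}$ loses at most $\epsilon$ and preserves the cost bound. Passing to $\hat{\mathcal M}^-$ loses at most another $\epsilon$. By (2), the resulting policy has at most $K$ expected surprises. Thus $v_1\ge V^\pi-4\epsilon$, and $v\ge V^\pi-6\epsilon$.

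The modified models have polynomial size, so Proposition 3 gives the planning time. During execution, each conversion is charged to the $N_a$ steps of its batch. Each volume test is a fixed semialgebraic condition on $O(m^2)$ numbers, and takes a constant number of operations for fixed $m$. ■

### 5.2 Comparison with the Unrestricted Optimum

**Corollary 1** *Fix $n$. Suppose that every action $a$, from every state of $S$, stops the run with probability at least $\mathrm{Cap}(a,S)/B$. Then Theorem 1 returns an $\epsilon$-optimal policy and the optimal value within $\epsilon$.*

**Proof.** A run stops at most once, so every policy has load at most $B$. ■

The corollary covers three kinds of domains, each with arbitrary controlled transitions within $S$: (a) unobservable MDPs; (b) sensors with capacity $O(1-\gamma)$ per step, as when a noisy signal is sampled at an ever higher rate; and (c) strong sensors whose use carries a risk of ending the task proportional to their capacity.

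### 5.3 Why the Output Is Not a Policy Graph

No algorithm that outputs an explicit finite-state controller can achieve Theorem 1. The reason is the memory limitation found by Hellman and Cover [1970].

Take a fixed uniform hidden bit. Listening reports it correctly with probability $(1+\beta)/2$, and loses the run with probability $1-\gamma=\beta^3$. Guessing ends the run and wins if correct. For small $\beta$, listening $\lceil8/\beta^2\rceil$ times and guessing the majority has load at most $9$ and value at least $0.9$.

A controller with $w$ nodes induces one chain on its nodes for each value of the bit. Their transition probabilities agree within a factor $r=(1+\beta)/(1-\beta)$. An absorption probability is a ratio of two sums of products of $w$ transition probabilities [Freidlin and Wentzell, 1984, Chapter 6]. So the controller has value at most $r^{2w}/2$, and value $0.8$ requires $w=\Omega(1/\beta)=\Omega(H^{1/3})$.

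### 5.4 Limits of the Result

The degree of the polynomial grows with $n$. Some restriction on $n$ is needed unless P = NP, since unobservable problems with unrestricted $n$ are hard to approximate [Lusena *et al.*, 2001]. Our exponents are large, and we make no claim of practical speed.

Load measures channel capacity, which can far exceed the mutual information that a policy actually gains. If good policies must read a strong sensor at every step, then $B$ is of order $H$ and the theorem gives no improvement. We do not settle whether time polynomial in $\log H$ and $1/\epsilon$ is possible for all POMDPs with a fixed number of states.

## 6 Related Work

General error bounded methods approximate in belief space [Lovejoy, 1991; Hsu *et al.*, 2007], in a low-rank representation [Even-Dar *et al.*, 2005], or in value space [Varakantham *et al.*, 2007]. Their error bounds add up the losses of individual stages. Faster algorithms are known for observable and decodable POMDPs [Golowich *et al.*, 2022; Dobson *et al.*, 2026], where the sensor is required to be strong. Undiscounted values can be approximated for revealing and posterior-deterministic POMDPs [Asadi *et al.*, 2026; Fijalkow *et al.*, 2026]. Kutay *et al.* [2026] bound the loss of quantized controllers under a stability condition. Our result requires neither informative observations nor stable beliefs.

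RP takes from EVA the idea of pruning plans by their effects. The logarithmic bound in Proposition 1 originates in the work of Brody and Verbin [2010] and Steinberger [2013]; see also Chattopadhyay *et al.* [2018]. Braverman *et al.* [2010] controlled the error of a recursive construction by a similar variation measure, in order to build pseudorandom generators. Our contribution in Section 3 is to use such a bound to optimize over plans.

FSE compares statistical experiments in the sense of Le Cam [1986]. Replacing small increments by rare jumps with the same covariance is standard for controlled diffusions [Kushner and Dupuis, 2001], and Krylov [1999] gives rates for piecewise constant controls. Those results assume regular coefficients on a common time scale, while Proposition 6 is uniform over all transition matrices and all horizons. Feeding a policy from queues of old observations appears in work on delayed bandit feedback [Joulani *et al.*, 2013], where there is no moving hidden state. The nested windows are in the spirit of factorization forests [Simon, 1990].

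## 7 Summary

For a fixed number of states, one can compete within a pre-specified error with all policies of a given sensing load, in time polynomial in that load and in the logarithm of the horizon. RP shows that long stretches without surprises contribute only polylogarithmically to pruning error. FSE converts a bound on sensor capacity into a bound on surprises, at a price independent of the horizon. Together they give polynomial-time error bounded solutions over exponentially long horizons for POMDPs with a fixed number of states and limited sensing.
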